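\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{The Role of Location in Virtual Bidding:\\ Misplaced Arbitrage Can Amplify the Efficiency Loss from Strategic Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual bidding removes the inefficiency caused by strategic inelastic loads in the single-bus two-stage market of You, Gayme and Mallada. We ask whether it has to take place where the loads are. Our network version of that market has quadratic costs, quantity bids, and binding constraints that do not depend on the bids. When fast generation has the same share at every bus, virtual bidders never widen the load-weighted spread. Yet $V$ of them can multiply the efficiency loss from $L\ge2$ loads, each trading at its own location, by a factor whose exact supremum is $1+\frac{L^2V}{4(L+1)(L+V+2)}$. Letting the loads bid virtually too only lowers the worst case for $V\to\infty$ from about $L/4$ to about $L/16$. In contrast, for arbitrary fast shares, one suitably weighted hub shrinks all spreads by a common factor and drives the loss to zero.
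\end{abstract}

\section{Introduction}

Wholesale electricity is settled twice: a day ahead, and again in real time, when only fast generators can still change their output. A load with inelastic demand can exploit this design. By leaving part of its demand to real time it depresses the day-ahead price \cite{borenstein}, and slow generators end up producing too little. The usual remedy is \emph{virtual bidding}, in which financial traders take a day-ahead position and reverse it in real time \cite{hogan,pjm}. A common measure of its success is the \emph{spread} between the two prices \cite{jha}.

You, Gayme and Mallada \cite{you} made this argument precise. In their Cournot game with $L$ loads and $V$ virtual bidders, the net real-time load is proportional to $1/(L+V+1)$, so every new bidder reduces both the spread and the efficiency loss. They also note a side effect: virtual bids push real demand out of the day-ahead market \cite[Remark 5]{you}. Capponi et al.\ \cite{capponi} find the same displacement with supply function bids and random demand. Strategic generators are treated in \cite{ito,bansal}. All of these models have a single bus, where a virtual megawatt is a perfect substitute for the real one it displaces.

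Virtual bidding is known to have limits. Traders can profit from compromises in the clearing algorithms without improving dispatch \cite{parsons}, or bid so as to benefit their transmission rights \cite{birge}. They can reduce the physical discharge of strategic batteries \cite{battery}. Welfare effects of virtual trades are also examined in \cite{giraldo} and, under line congestion, in \cite{kim}. We know of no work that bounds their effect on the loss from strategic loads in a network, or that determines where they should be placed.

This paper asks whether the displacement remains harmless when virtual bids are placed near the loads but not exactly at their location. We extend the game of \cite{you} to a network whose binding constraints do not depend on the bids. Both stages use the same network model, and nobody holds side contracts. Even so, a nearby location can be the worst one.

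Our first three findings assume that fast generation has the same share at every bus.
\emph{First}, if all loads trade at one point, unlimited virtual bidding at a hub raises the loss exactly when $1/L<\sin\phi<1$. Here $\phi$ is the angle between the two locations, measured by price impact.
\emph{Second}, we find the exact worst-case amplification over all networks and locations, for every $L\ge2$ and $V\ge1$. It is of order $\min(L,V)$, although the load-weighted spread never widens.
\emph{Third}, amplification of order $L$ persists when the loads may place virtual bids too.
\emph{Fourth}, we identify arrangements that are safe for arbitrary fast shares. With deterministic congestion and trading at individual buses, the grids on which virtual bidding never hurts are exactly the trees. On any grid, one suitably weighted hub achieves the single-bus rate of improvement, a guarantee that opening every bus does not provide.

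Section~\ref{sec:model} sets up the market, and Section~\ref{sec:game} studies the game. Section~\ref{sec:design} compares ways of choosing the trading points. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes.

\section{Networked Market Model}\label{sec:model}

Consider a connected grid with buses $1,\dots,n$, no parallel lines, and lossless DC power flows. As in \cite{you}, generators are nonstrategic and have costs $\frac{\alpha}{2}x^2+\beta x$, with individual coefficients $\alpha>0$ and $\beta$. Fast generators take part in both stages, and slow ones only in the first. Let $k_i^f$ and $k_i^s$ be the sums of $1/\alpha$ over the fast and the slow generators at bus $i$. Put $k_i:=k_i^f+k_i^s$, and let $K^f,K^s,K$ be the corresponding diagonal matrices. The \emph{fast share is uniform} if $K^f=\theta K$ for some $\theta\in(0,1)$.

\subsection{Two-Stage Settlement}

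Let $x\in\R^n$ be generation by bus and $\bar d\in\R^n$ inelastic demand by bus. The demand may include a nonstrategic base load that is bought entirely a day ahead. Write the binding network constraints as $G(x-\bar d)=r$. The rows of $G$ express power balance and the shift factors of the congested lines. We call $(G,r)$ the \emph{congestion pattern}. We require $GK^fG^\top\succ0$, so that fast generators can meet these constraints.

\begin{assumption}\label{as:pattern}
The pattern is the same in both stages and does not depend on the bids. Bounds on generator outputs do not bind.
\end{assumption}

This assumption holds throughout, and its second part is also made in \cite{you}. The pattern may be deterministic. It may also be drawn from a known finite distribution, after the bids are submitted and before the first clearing. An outage that splits the grid gives one balance row per island, so $\mathbf 1^\top$ always lies in the row space of $G$.

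Let $y\in\R^n$ be the net load left to real time.

\smallskip\noindent
\textbf{Day-ahead clearing.} Minimize the cost of all generators subject to $G(x-\bar d+y)=r$.

\noindent
\textbf{Real-time clearing.} Keep the slow outputs fixed, and minimize the cost of the fast generators subject to $G(x-\bar d)=r$.
\smallskip

The multipliers of these problems give nodal price vectors $\lambda^{DA}$ and $\lambda^{RT}$ in the range of $G^\top$.

\subsection{Market Efficiency}

The social optimum minimizes the cost of all generators subject to $G(x-\bar d)=r$. Let $\lambda$ be its price vector. The \emph{efficiency loss} is the cost of the final dispatch minus the optimal cost. Define
\[
A_G:=G^\top(GKG^\top)^{-1}G,\qquad B_G:=G^\top(GK^fG^\top)^{-1}G .
\]
These matrices depend on $G$ only through its row space.

\begin{lemma}\label{lem:prices}
For each pattern, $\lambda^{DA}=\lambda-A_Gy$ and $\lambda^{RT}=\lambda^{DA}+B_Gy$. The efficiency loss is $\frac12y^\top(B_G-A_G)y$.
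\end{lemma}

\begin{proof}
Each dispatched generator has marginal cost equal to its nodal price. Subtracting constraints therefore gives $GK(\lambda^{DA}-\lambda)=-Gy$ and $GK^f(\lambda^{RT}-\lambda^{DA})=Gy$. Both price differences lie in the range of $G^\top$, which yields the price formulas.

Now expand the cost around the social optimum. The linear term $\lambda^\top\Delta x$ vanishes because $G\Delta x=0$. The quadratic term is
\[
\tfrac12y^\top\big[A_GK^sA_G+(B_G-A_G)K^f(B_G-A_G)\big]y .
\]
The identities $A_GKA_G=A_G$, $B_GK^fB_G=B_G$ and $B_GK^fA_G=A_G$ reduce the bracket to $B_G-A_G$.
\end{proof}

Put $A:=\E A_G$ and $B:=\E B_G$. Then $0\preceq A\preceq B$, and the two matrices have the same kernel. A vector in this kernel changes no price, payment or output. We therefore work in $\R^n/\ker B$, with the inner product
\[
\ip{u}{u'}:=u^\top Bu' .
\]
All norms, angles and orthogonal projections below refer to it. Thus two locations are orthogonal when real-time load at one has no effect on the expected spread at the other.

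The expected real-time \emph{premium}, which is the negative of the spread in \cite{you}, and the expected loss are
\begin{equation}\label{eq:loss}
\sigma:=\E[\lambda^{RT}-\lambda^{DA}]=By,\qquad \W:=\tfrac12y^\top(B-A)y .
\end{equation}
If $\underline\theta K\preceq K^f\preceq\bar\theta K$, then $\underline\theta B\preceq A\preceq\bar\theta B$, and hence
\begin{equation}\label{eq:sandwich}
\tfrac12(1-\bar\theta)\|y\|^2\le\W\le\tfrac12(1-\underline\theta)\|y\|^2 .
\end{equation}
In particular, a uniform fast share gives $A=\theta B$ and $\W=\frac12(1-\theta)\|y\|^2$.

For $n=1$, the matrices $A$ and $B$ are the slopes $\alpha^{DA}$ and $\alpha^{RT}$ of \cite{you}. The next lemma, proved in the appendix, shows that any deterministic pattern can arise from ordinary inequality constraints.

\begin{lemma}\label{lem:ineq}
Fix a deterministic $G$, the coefficients $\alpha$, the strategic demands, and a bounded set of vectors $y$. The coefficients $\beta$, the base load and the line limits can be chosen so that, on this set, Lemma~\ref{lem:prices} remains exact when line limits and nonnegative outputs are imposed as inequalities.
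\end{lemma}

\section{Strategic Loads and the Location of Virtual Bids}\label{sec:game}

\subsection{Cournot Competition}

A \emph{trading point} is a vector $w\ge0$ with $\mathbf 1^\top w=1$. It can be a bus $e_i$ or a weighted hub or zone, and its price is the corresponding average of nodal prices. Since $\mathbf 1^\top$ vanishes on $\ker B$, every trading point has positive norm.

Load $l\in\{1,\dots,L\}$ has demand $d_l>0$ at a point $w_l$. It trades only there, so its trading space is $U_l:=\spn(w_l)$. Theorem~\ref{thm:open} will relax this restriction. A virtual bidder $v$ has no demand, and its trading space $U_v$ is the span of the points at which it may bid. Positions can have either sign.

\smallskip\noindent
\textbf{Networked load-side game}\\
\emph{Players}: $L$ loads and $V$ virtual bidders.\\
\emph{Strategies}: a real-time position $y_j\in U_j$ for each player $j$, with $y=\sum_jy_j$.\\
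\emph{Costs}: $c_j:=\E[\lambda^{DA}]^\top(d_jw_j-y_j)+\E[\lambda^{RT}]^\top y_j$, where $d_jw_j:=0$ for a virtual bidder.
\smallskip

Let $\Pi_j$ be the orthogonal projection onto $U_j$, and define
\[
\theta_l:=\frac{w_l^\top Aw_l}{w_l^\top Bw_l}\in(0,1],\qquad
b:=\sum_l\theta_ld_lw_l,\qquad
H:=I+\sum_l\Pi_l,\qquad
M:=\sum_v\Pi_v .
\]
Note that $I\preceq H\preceq(L+1)I$ and $0\preceq M\preceq VI$. Also $b\neq0$, because $\mathbf 1^\top b>0$.

\begin{theorem}\label{thm:eq}
The game has a unique pure Nash equilibrium, given by
\begin{equation}\label{eq:eq}
y=(H+M)^{-1}b,\qquad y_l=\theta_ld_lw_l-\Pi_ly,\qquad y_v=-\Pi_vy .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:prices}, $c_j$ equals $-d_jw_j^\top Ay+\ip{y_j}{y}$ plus a constant. This is strictly convex in $y_j$. A profile is therefore an equilibrium if and only if
\[
\ip{u}{y+y_j}=d_jw_j^\top Au\qquad\text{for all }j\text{ and all }u\in U_j .
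\]
These conditions are the last two formulas in \eqref{eq:eq}. Their sum is $(H+M)y=b$, which has exactly one solution.
\end{proof}

We write $y^V$ and $\W_V$ for the equilibrium net load and loss. The benchmarks without virtual bidding are $y^0=H^{-1}b$ and $\W_0$. When all virtual bidders share one trading space, $y^\infty$ and $\W_\infty$ denote the limits as $V\to\infty$.

\begin{corollary}\label{cor:spread}
The weighted premium $\sum_l\theta_ld_lw_l^\top\sigma$ is positive. It does not increase when a virtual bidder is added or a space $U_v$ is enlarged. With a uniform fast share, it is proportional to the load-weighted premium.
\end{corollary}

\begin{proof}
It equals $\ip{b}{(H+M)^{-1}b}$, and inversion reverses the order of positive definite operators.
\end{proof}

Thus the conclusion of \cite{you} about spreads survives on average, wherever the virtual bidders trade. We will see that the conclusion about efficiency does not.

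\begin{remark}
The equilibrium does not depend on the data chosen in Lemma~\ref{lem:ineq}, and $\|y^V\|\le\|b\|$ for all $V$. Our deterministic examples can therefore be realized as equilibria of markets with inequality constraints, provided each player has a fixed, sufficiently large position limit.
\end{remark}

Games in which traders reach only some markets are familiar from \cite{bimpikis,malamud}. Perverse effects across linked markets go back to \cite{bulow} and are quantified, for price shocks, in \cite{harks}. What matters here is the loss \eqref{eq:loss} and its dependence on $M$.

\subsection{Single Load Zone}

\begin{theorem}\label{thm:zone}
Suppose that the fast share is uniform, all loads are at one point $w$, and all virtual bidders share a space $U$. Let $\phi\in[0,\pi/2]$ be the angle between $w$ and $U$, and put $\rho:=\sin^2\phi+\frac{\cos^2\phi}{V+1}$. Then
\begin{equation}\label{eq:zone}
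\frac{\W_V}{\W_0}=\Big(\frac{L+1}{1+L\rho}\Big)^2\Big(\sin^2\phi+\frac{\cos^2\phi}{(V+1)^2}\Big),
\qquad
\frac{\W_\infty}{\W_0}=\Big(\frac{(L+1)\sin\phi}{1+L\sin^2\phi}\Big)^2 .
\end{equation}
Hence $\W_\infty>\W_0$ if and only if $1/L<\sin\phi<1$. The largest limiting ratio is $(L+1)^2/(4L)$, attained at $\sin^2\phi=1/L$. Nevertheless, the absolute premium at $w$ and at every trading point in $U$ is nonincreasing in $V$.
\end{theorem}

\begin{proof}
Let $\hat w:=w/\|w\|$, so that $b=\|b\|\hat w$. The operator $R:=(I+V\Pi_U)^{-1}$ multiplies $U$ by $1/(V+1)$ and fixes $U^\perp$. Thus $\ip{\hat w}{R\hat w}=\rho$. Equation \eqref{eq:eq} reads $R^{-1}y+L\ip{\hat w}{y}\hat w=\|b\|\hat w$, and its solution is
\[
y^V=\frac{\|b\|}{1+L\rho}R\hat w .
\]
Taking norms gives \eqref{eq:zone}. The threshold follows from
\[
(L+1)\sin\phi-(1+L\sin^2\phi)=(L\sin\phi-1)(1-\sin\phi),
\]
and the maximum follows from $1+L\sin^2\phi\ge2\sqrt L\sin\phi$.

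The premium at $w$ is proportional to $\rho/(1+L\rho)$, and $\rho$ is nonincreasing in $V$. At $u\in U$ the premium is $\|b\|\ip{u}{\hat w}$ divided by $(V+1)(1+L\sin^2\phi)+L\cos^2\phi$, and this denominator increases with $V$.
\end{proof}

\begin{remark}\label{rmk:displace}
The cause is the displacement observed in \cite{you}. By \eqref{eq:eq}, the loads leave a fraction $\theta/(1+L\rho)$ of their total demand to real time, and each still buys a positive amount a day ahead. For $\phi=0$ this is the formula of \cite[Remark 5]{you}. As $V$ grows, the virtual bidders absorb more of the loads' price impact, and the fraction rises from $\theta/(L+1)$ to $\theta/(1+L\sin^2\phi)$. But they can cancel only the component of this demand that lies in $U$. What remains can exceed everything the loads deferred before. For fixed $\phi\in(0,\pi/2)$, the limiting ratio tends to $1/\sin^2\phi$ as $L\to\infty$, so with many loads the closer hub does more harm.
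\end{remark}

\subsection{Worst-Case Amplification}

We now allow arbitrary locations, and different trading spaces for different bidders. Our constructions use the following fact, proved in the appendix.

\begin{lemma}\label{lem:cycle}
The shift factors of a line that lies on a cycle take at least three distinct values.
\end{lemma}

\begin{theorem}\label{thm:worst}
Suppose that $\underline\theta K\preceq K^f\preceq\bar\theta K$ with $\bar\theta<1$. For all grids, load points and virtual trading spaces,
\begin{equation}\label{eq:worst}
\W_V\le\frac{1-\underline\theta}{1-\bar\theta}\,\Lambda(L,V)\,\W_0,
\qquad
\Lambda(L,V):=1+\frac{L^2V}{4(L+1)(L+V+2)} .
\end{equation}
With a uniform fast share, $\Lambda(L,V)$ is the exact supremum of $\W_V/\W_0$ for every $L\ge2$ and $V\ge1$. It is approached on every grid that has a cycle, with one congested line, loads at two buses, and all virtual bidders at one hub.
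\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $V\ge1$. By \eqref{eq:sandwich}, it suffices to show that $\|y\|^2\le\Lambda\|y^0\|^2$ for $y=y^V$. Put $z:=My$. From $Hy+z=Hy^0$ and $M^2\preceq VM$ we get
\[
y^0=y+H^{-1}z,\qquad \|z\|^2\le V\ip{y}{z}.
\]
Define
\[
\gamma:=\frac{L+2}{2(L+1)},\qquad \delta:=\frac{L}{2(L+1)},\qquad \kappa:=\gamma^2+\frac{2\gamma}{V}.
\]
The spectrum of $H^{-1}$ lies in $[\frac1{L+1},1]=[\gamma-\delta,\gamma+\delta]$, so $\|H^{-1}-\gamma I\|\le\delta$. Therefore
\begin{equation}\label{eq:chain}
\|y^0\|\ \ge\ \|y+\gamma z\|-\delta\|z\|\ \ge\ \sqrt{\|y\|^2+\kappa\|z\|^2}-\delta\|z\|\ \ge\ \sqrt{1-\delta^2/\kappa}\,\|y\| .
\end{equation}
The last step is the Cauchy--Schwarz inequality for $(\|y\|,\sqrt\kappa\|z\|)$ and the unit vector $(\sqrt{1-\delta^2/\kappa},\delta/\sqrt\kappa)$. Since $\kappa-\delta^2=\frac{L+V+2}{(L+1)V}$, we have $\kappa/(\kappa-\delta^2)=\Lambda$.

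\emph{Equality in the plane.} Take a unit vector $y$ in the Euclidean plane, and put $t:=\delta/\sqrt{\kappa(\kappa-\delta^2)}$. Since $\kappa-\delta^2>2\gamma/V$, we have $t<V$. Choose a unit vector $u$ with $\ip{u}{y}=t/V$, and let $M:=Vuu^\top$. Then $z=tu$, and the last two steps of \eqref{eq:chain} are equalities.

Let $Q$ be the reflection of the plane that maps $u$ to $-(y+\gamma z)/\|y+\gamma z\|$. Put $H:=(\gamma I+\delta Q)^{-1}$ and $b:=(H+M)y$. The first step of \eqref{eq:chain} is now an equality too, and $H$ has eigenvalues $1$ and $L+1$. After a rotation we conclude that, for $H=\diag(1,L+1)$,
\begin{equation}\label{eq:plane}
\max_{b\ne0,\ \|u\|=1}\frac{\|(H+Vuu^\top)^{-1}b\|^2}{\|H^{-1}b\|^2}=\Lambda .
\end{equation}
The ratio is continuous, and it is even in $b$ and in $u$. Its supremum is therefore unchanged if both vectors must have a positive first coordinate. Fix such a pair.

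\emph{Realization on a grid.} Let one line on a cycle be congested. By Lemma~\ref{lem:cycle}, after relabeling and a row operation, the first three columns of $G$ are $(1,a)^\top$, $(1,0)^\top$ and $(1,-a')^\top$ with $a,a'>0$. Place generators only at these buses, with a uniform fast share and with $k_1^f=1/a$ and $k_3^f=1/a'$. Then
\[
GK^fG^\top=\diag\big(1/a+1/a'+k_2^f,\ a+a'\big).
\]
Up to a common scale, buses $1$ and $3$ therefore have orthonormal coordinates $(\epsilon,a)$ and $(\epsilon,-a')$, where $\epsilon\downarrow0$ as $k_2^f\to\infty$.

For small $\epsilon$, both $b$ and $u$ are positive combinations of these two vectors. So the direction $u$ is realized by a hub. The vector $b$ is realized by positive demands, with one load at bus $1$ and $L-1$ loads at bus $3$. As $\epsilon\to0$, every $\Pi_l$ tends to $\diag(0,1)$, and so $H\to\diag(1,L+1)$. Hence $\W_V/\W_0$ tends to the ratio in \eqref{eq:plane} for the chosen pair.
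\end{proof}

\begin{remark}
The factor $\Lambda$ is of order $\min(L,V)$. Its limit as $V\to\infty$ is $(L+2)^2/(4(L+1))$, the classical Kantorovich constant for condition number $L+1$ \cite{horn}.

There is also an absolute bound. In $\|y\|^2=\sum_j\ip{y_j}{y}$, equation \eqref{eq:eq} shows that a virtual bidder contributes at most $0$ and a load at most $\|\theta_ld_lw_l\|^2/4$. Thus
\[
\W_V\le\frac{1-\underline\theta}{8}\sum_l\theta_l^2d_l^2\|w_l\|^2 .
\]
Equal loads in Theorem~\ref{thm:zone} attain this bound in the limit $V\to\infty$ when $\sin^2\phi=1/L$. For a fixed total demand and a fixed $\|w\|$, worst-case placement therefore slows the decay of the loss from $1/L^2$ to $1/L$.
\end{remark}

\subsection{The Role of Topology}

\begin{theorem}\label{thm:tree}
Suppose that the pattern is deterministic, every load is at a single bus, and every $U_v$ is spanned by buses.
\begin{enumerate}
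\item On a tree, adding a virtual bidder or enlarging its set of buses never raises the loss, whatever the fast shares.
\item On any other grid, for every $L\ge2$, there is such a market with one congested line and a uniform fast share in which $\W_\infty/\W_0=(L+1)^2/(4L)>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
On a tree, the flow on a line is the net injection on one side of it. Deleting the congested lines leaves a set of zones, and their indicator vectors span the row space of $G$. Buses in one zone therefore coincide modulo $\ker B$, and $A$ and $B$ are diagonal in the basis of zones.

Let zone $Z$ have total slopes $k_Z^f$ and $k_Z$, strategic demand $d_Z$, and $N_Z$ players who can trade in it. By \eqref{eq:loss} and \eqref{eq:eq},
\[
\W=\frac12\sum_Z\Big(\frac1{k_Z^f}-\frac1{k_Z}\Big)\Big(\frac{k_Z^f}{k_Z}\cdot\frac{d_Z}{N_Z+1}\Big)^2,
\]
which is nonincreasing in each $N_Z$.

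If the grid has a cycle, let one line on it be congested. Lemma~\ref{lem:cycle} gives three buses with $e_2=\mu e_1+(1-\mu)e_3$ modulo $\ker B$, for some $\mu\in(0,1)$. Place generators only at buses $1$ and $3$, with a uniform fast share. These two columns of $G$ form an invertible matrix, so $e_1\perp e_3$ and $\|e_i\|^2=1/k_i^f$ for $i=1,3$. With the loads at bus $1$ and the virtual bidders at bus $2$,
\begin{equation}\label{eq:tan}
\tan^2\phi=\frac{(1-\mu)^2k_1^f}{\mu^2k_3^f}.
\end{equation}
This can be any positive number. Choose $\sin^2\phi=1/L$ and apply Theorem~\ref{thm:zone}.
\end{proof}

\section{Choosing the Trading Points}\label{sec:design}

\subsection{A Single Hub}

One trading point is enough to restore efficiency, however many lines are congested. Define
\[
w^*:=\frac{\sum_l\theta_ld_lw_l}{\sum_l\theta_ld_l}.
\]
The weights use the true demands, not the bids. With a uniform fast share, $w^*$ is the demand-weighted average of the load points. It then depends on neither the generator costs nor the congestion pattern.

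\begin{theorem}\label{thm:hub}
Let all virtual bidders share a space $U$, and let the fast shares be arbitrary.
\begin{enumerate}
\item If $U=\spn(w^*)$, then $y^V=y^0/(1+\eta V)$ for a constant $\eta\ge1/(L+1)$. All nodal premiums shrink by this common factor, and
\begin{equation}\label{eq:rate}
\W_V\le\Big(\frac{L+1}{L+V+1}\Big)^2\W_0 .
\end{equation}
\item For any $U$, all premiums vanish as $V\to\infty$ if and only if $w^*\in U$.
\item If the fast share is uniform and $\phi$ is the angle between $w^*$ and $U$, then $\W_\infty\le(L+1)^2\sin^2\phi\;\W_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $w^*$ and $b$ are parallel. In the first case, therefore,
\[
(H+M)y^0=(1+\eta V)b,\qquad \eta:=\frac{\ip{b}{H^{-1}b}}{\|b\|^2}\ge\frac1{L+1}.
\]
This gives $y^V$, and \eqref{eq:rate} follows because the loss is a quadratic form in $y$.

For general $U$ we have $\|y^V\|\le\|b\|$ and $V\|\Pi_Uy^V\|^2\le\ip{b}{y^V}\le\|b\|^2$. So every limit point $y^\infty$ lies in $U^\perp$, and it satisfies $\ip{Hy^\infty-b}{u}=0$ for all $u\in U^\perp$. Since $H\succ0$, these conditions determine $y^\infty$. They give $y^\infty=0$ exactly when $b\in U$, which proves the second claim. Finally,
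\[
\|y^\infty\|^2\le\ip{Hy^\infty}{y^\infty}=\ip{b}{y^\infty}\le\sin\phi\,\|b\|\,\|y^\infty\|,
\]
and $\|b\|\le(L+1)\|y^0\|$. This proves the third claim.
\end{proof}

\begin{remark}
The single-bus market of \cite{you} satisfies \eqref{eq:rate} with equality. The third claim shows that, with a uniform fast share, a hub with $\sin\phi\le1/(L+1)$ is harmless in the limit on every grid. By Theorem~\ref{thm:zone}, for $L\ge2$ this tolerance cannot be raised above $1/L$.
\end{remark}

\subsection{Wider Access}

Two other remedies suggest themselves. The first is to let virtual bidders trade wherever the loads do.

\begin{theorem}\label{thm:nodal}
If the fast share is uniform and every $U_v$ contains every $w_l$, then \eqref{eq:rate} holds. Without a uniform fast share, there is a three-bus market in which every virtual bidder trades at every bus and $\W_0=0<\W_V$ for all finite $V\ge1$.
\end{theorem}

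\begin{proof}
The span of the $w_l$ contains $b$ and is invariant under $H$, and $M$ acts on it as $VI$. Hence $y^V=(H+VI)^{-1}Hy^0$. This operator has norm at most $(L+1)/(L+V+1)$, which gives \eqref{eq:rate}.

For the example, take a triangle with equal reactances and line $(1,3)$ congested. Then $e_2=(e_1+e_3)/2$ modulo $\ker B$. Let $k_1^f=k_3^f=k_3^s=1$, with no other generators. In the basis $(e_1,e_3)$ we have $B=I$ and $A=\diag(1,\frac12)$. The loss is thus one quarter of the square of the second coordinate of $y$.

Place a load of $6$ at bus $1$ and a load of $4$ at bus $2$. Then $\theta_1=1$, $\theta_2=\frac34$, and
\[
H=\frac12\begin{pmatrix}5&1\\1&3\end{pmatrix},\qquad b=\frac12\begin{pmatrix}15\\3\end{pmatrix}.
\]
The second coordinate of $(H+VI)^{-1}b$ is $3V/(2V^2+8V+7)$.
\end{proof}

The second remedy is \emph{open access}: the loads may also bid in the space $U$ shared by the virtual bidders, so that $U_l=\spn(w_l)+U$. Let $\W_\infty^{\rm open}$ be the resulting equilibrium loss as $V\to\infty$. The benchmark $\W_0$ is still the market without any virtual bidding.

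\begin{theorem}\label{thm:open}
Suppose that the fast share is uniform. If all loads are at one point, then $\W_\infty^{\rm open}\le\W_0$. In general,
\[
\W_\infty^{\rm open}\le\frac{(3+\sqrt{L+1})^2}{16}\,\W_0 .
\]
For every even $L\ge4$, there is a three-bus market with one hub in which
\[
\W_\infty^{\rm open}=\frac{(L+2)^2}{16(L-1)}\,\W_0 .
\]
The worst-case ratio is $(1+o(1))L/16$ as $L\to\infty$.
\end{theorem}

\begin{proof}
Let the subscript $\perp$ denote projection onto $U^\perp$. Let $n_l$ be the unit vector along $(w_l)_\perp$, or $0$ if $w_l\in U$. Put $N:=\sum_l\ip{n_l}{\cdot}\,n_l$. The projection onto load $l$'s enlarged space is $\Pi_U+\ip{n_l}{\cdot}\,n_l$. Since $A=\theta B$, the first-order conditions in the proof of Theorem~\ref{thm:eq} now sum to $(I+N+(L+V)\Pi_U)y=b$. The limit $y$ as $V\to\infty$ therefore lies in $U^\perp$ and solves
\begin{equation}\label{eq:open}
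(I+N)y=b_\perp .
\end{equation}
If all loads are at one point, then $y=b_\perp/(L+1)$ and $y^0=b/(L+1)$. This proves the first claim.

\emph{Upper bound.} Let $\Pi_l$ still denote the projection onto $\spn(w_l)$, and put $p:=y^0_\perp$. Projecting the identity $b=y^0+\sum_l\Pi_ly^0$ gives
\[
b_\perp=p+\sum_l\ip{n_l}{\Pi_ly^0}n_l=p+\tfrac12Np+\sum_l\xi_ln_l,
\qquad \xi_l:=\ip{n_l}{(\Pi_l-\tfrac12I)y^0}.
\]
Here $|\xi_l|\le\|y^0\|/2$, because $2\Pi_l-I$ is an isometry. By \eqref{eq:open}, the vector $z:=y-p/2$ satisfies $(I+N)z=p/2+\sum_l\xi_ln_l$. Taking the inner product with $z$ gives
\[
\|z\|^2-\tfrac12\ip{p}{z}=\sum_l\big(\xi_l-\ip{n_l}{z}\big)\ip{n_l}{z}\le\frac14\sum_l\xi_l^2\le\frac{L}{16}\|y^0\|^2 .
\]
Completing the square yields $\|z-p/4\|\le\frac14\sqrt{L+1}\,\|y^0\|$. The bound follows from $y=(z-p/4)+3p/4$.

\emph{Lower bound.} Take a path of three buses with both lines congested and $K^f=I$, so that $B=I$. Place $L/2$ loads at each of buses $1$ and $2$, with demands such that $b=(1,1,0)$. Then $\|y^0\|^2=8/(L+2)^2$.

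Let the hub be proportional to $(1,1,\sqrt{2/(L-2)})$. Then $\|b_\perp\|^2=2/(L-1)$. The vectors $(e_1)_\perp$ and $(e_2)_\perp$ equal $\frac12\big(b_\perp\pm(e_1-e_2)\big)$, where the two terms are orthogonal. Each has squared norm $L/(2(L-1))$ and inner product $1/(L-1)$ with $b_\perp$. It follows that $Nb_\perp=b_\perp$. By \eqref{eq:open}, $y=b_\perp/2$ and $\|y\|^2=1/(2(L-1))$, which gives the stated ratio.

For odd $L$, apply this construction to $L-1$ loads. Put the last load at a fourth bus behind another congested line, and let its demand tend to zero.
\end{proof}

\section{Illustrative Examples}\label{sec:examples}

The following values are computed from Theorem~\ref{thm:zone}, not from market data. Both examples have $L=10$ loads and a uniform fast share, whose value does not affect the ratios.

\subsection{A Congested Triangle}

Take equal reactances, line $(1,3)$ congested, and generators at buses $1$ and $3$ with $k_3=9k_1$. The loads are at bus $1$ and the virtual bidders at bus $2$. Equation \eqref{eq:tan} with $\mu=1/2$ gives $\sin^2\phi=1/10$.

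Table~\ref{tab:triangle} shows the premium falling at both traded buses while the loss eventually triples. A premium of the opposite sign opens at bus $3$, where slow generators are overscheduled. With a deterministic pattern and a uniform fast share, $BK^fB=B$ gives $\W=\frac{1-\theta}{2}\sum_ik_i^f\sigma_i^2$. The spreads that reveal the loss are therefore those at the generator buses.

\begin{table}[h]
\centering
\caption{Congested triangle. Premiums are in units of $\sigma_1$ at $V=0$. The other rows are relative to their values at $V=0$.}
\label{tab:triangle}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$V$ & 0 & 1 & 4 & 9 & 49 & $\infty$\\ \hline
Real demand left to real time & 1 & 1.69 & 2.89 & 3.79 & 5.05 & 5.50\\
Premium at bus 1 (loads) & 1 & 0.93 & 0.81 & 0.72 & 0.60 & 0.55\\
Premium at bus 2 (virtual bids) & 0.50 & 0.42 & 0.29 & 0.19 & 0.05 & 0\\
Premium at bus 3 & 0 & $-0.08$ & $-0.23$ & $-0.34$ & $-0.49$ & $-0.55$\\
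Efficiency loss & 1 & 0.93 & 1.14 & 1.57 & 2.56 & 3.03\\ \hline
\end{tabular}
\end{table}

\subsection{An Unreliable Tie Line}

Take two buses with $k_1^f=k_2^f=1$, joined by an unlimited line that is out of service with probability $q<1$. The loads are at one bus and the virtual bidders at the other. For $q=0$ this is the market of \cite{you}. In general,
\[
B=qI+\frac{1-q}{2}\mathbf 1\mathbf 1^\top,\qquad \sin\phi=\frac{2\sqrt q}{1+q}.
\]
Unlimited virtual bidding raises the expected loss as soon as $q>(10-\sqrt{99})^2\approx0.25\%$. At $q=(\sqrt{10}-3)^2\approx2.6\%$, it multiplies the loss by $121/40$. So the protection that trees offer in Theorem~\ref{thm:tree} does require a deterministic pattern.

\section{Concluding Remarks}\label{sec:conclusion}

On a single bus, narrower spreads and better dispatch go together. In the network model studied here they can move apart, because virtual bids displace real demand that they only partly replace. With a uniform fast share we determined the exact worst-case amplification, which is of order $\min(L,V)$. For arbitrary fast shares, a hub weighted by the loads' demands and local slope ratios avoids the problem.

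The analysis assumes quadratic costs, nonstrategic generation, quantity bids and known demands. It also assumes that no player can change which lines bind. Price-sensitive virtual bids, and loads large enough to create or relieve congestion, remain to be studied.

\appendices

\section{Proof of Lemma~\ref{lem:ineq}}

\begin{proof}
We prescribe the solution at $y=0$ and choose the data to fit it. Give every generator a large output $T$, and add a base load at one bus to balance the system. Set the limit of each line in the pattern to the absolute value of its resulting flow. Leave the other lines unlimited.

Give each limited line a multiplier of magnitude $T$, with the sign required by its direction of flow. If that flow is zero, the limit is already an equality and either sign will do. Choose any multiplier for power balance. These multipliers define $\lambda$. For each generator at bus $i$, set $\beta=\lambda_i-\alpha T$. The KKT conditions of the inequality-constrained problem then hold at $y=0$.

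In the equality-constrained problems of both stages, the changes in outputs and multipliers are linear in $Gy$, with coefficients independent of $T$. For large $T$, all outputs therefore stay positive on the given bounded set, and all line multipliers keep their signs. These solutions satisfy the KKT conditions of the inequality-constrained problems. The dispatch is unique by strict convexity, and the prices are unique because $GK^fG^\top\succ0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:cycle}}

\begin{proof}
Let the line be $(i,j)$, and let $\mathcal Y$ be the Laplacian of the grid weighted by susceptances. Up to a positive factor and an additive constant, the shift factors of the line form the vector $h=\mathcal Y^+(e_i-e_j)$. Thus $h_i>h_j$. At every other bus, $h$ is a positively weighted average of its values at the neighboring buses.

Suppose that $h$ takes only two values. The rest of the cycle is a path from $i$ to $j$, so it contains a line whose ends have different values. There are no parallel lines, so one of these ends is neither $i$ nor $j$. That bus has an extreme value of $h$ and a neighbor with a different value. This contradicts the averaging property.
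\end{proof}

\end{document}
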